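# The Exact Fraction of Optimal Decrease of Truncated Proximal Gradient Steps on Convex Nonsmooth Trust-Region Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baraldi and Kouri analyze a nonsmooth trust-region method in Hilbert space whose subproblem solver enforces an Armijo test with parameter $\mu$ and may stop once it has moved $\kappa$ times the radius. We ask how much of the optimal model decrease such a stop retains. For convex models and proximal gradient steps with arbitrary step sizes and damping factors at least $\alpha$, we determine the worst case exactly for all $\mu$, $\kappa$ and $\alpha$. For $\mu\le0.9$, the fraction is $\mu\min\{\alpha,\kappa\}$. In general, it is given by an extremal problem for powers of one complex number, and for $\kappa=1$ it stays below $24/25$. For convex models with a known gradient Lipschitz modulus, we also give a truncated accelerated solver that retains any prescribed fraction below one. With exact second-order Taylor models, this solver yields $O(\epsilon^{-1/2})$ trust-region iterations on convex problems with a Lipschitz Hessian and a bounded initial level set.

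**Keywords:** Nonsmooth Optimization, Trust Region, Proximal Gradient Method, Armijo Condition, Worst-Case Analysis

**MSC Classification:** 49M37, 65K05, 90C25, 90C30

## 1 Introduction

We study the quality of the trial steps in the trust-region method of Baraldi and Kouri [1, 2] for the problem

$$\min_{x\in X}\;F(x):=f(x)+\phi(x),\tag{1}$$

where $X$ is a real Hilbert space, $f$ is smooth and $\phi$ is convex. The analysis in [2] describes the subproblem solver by a few rules. Each inner step passes an Armijo test with parameter $\mu\in(0,1)$, and the solver may stop at distance $\kappa\Delta_k$ from the current iterate, where $\Delta_k$ is the radius and $\kappa=\kappa_{\rm rad}>0$. These rules are used there to study the final iterations, when the trust region is inactive. We ask what they guarantee when it is active. Does a proximal gradient solver that obeys them nearly solve the subproblem, and with what constant?

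For $\phi=0$ and a positive definite quadratic model, Yuan [3] proved that the truncated conjugate gradient method of Steihaug and Toint [4, 5] attains half of the optimal decrease. Such bounds have global consequences. For smooth convex problems in finite dimensions with Lipschitz Hessians, Sirotenko [6] shows that a fixed fraction of optimal decrease yields $O(\epsilon^{-1/2})$ trust-region iterations. The nonsmooth subproblem solvers in [1, 7, 8] are designed around the weaker Cauchy decrease condition.

The closest work is [9]. It compares projected gradient descent on a convex function with Lipschitz gradient to the best feasible point at the same radius, and applies the comparison to convex quadratic trust-region models. The authors of [10] compare early-stopped gradient descent, with step sizes at most the reciprocal Lipschitz modulus, to penalized minimization. We allow any closed convex $\phi$ and any step sizes that pass the Armijo test, and we find the optimal constant for this class. We do not claim optimality for a particular step size rule.

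Our main result, Theorem 1, gives this constant for convex models. It is independent of the dimension, the conditioning and the number of inner steps. For $\mu\le0.9$, a single step is the worst case. For undamped steps with $\kappa=1$ and $\mu>15/16$, longer paths are strictly worse. The result also exposes an effect of nonsmoothness: cutting a step at the boundary along its search direction guarantees no positive fraction. Theorem 2 shows that, for convex models, momentum combined with an anchor at the current iterate attains every fraction below one.

Section 2 lists the assumptions and proves three technical lemmas. Section 3 recalls the trust-region algorithm, and Section 4 describes the subproblem solvers. Section 5 contains the main results.

## 2 Notation and Problem Assumptions

For $t>0$, $\operatorname{Prox}_{t\phi}(x)$ denotes the minimizer of $\phi+\frac1{2t}\|\cdot-x\|^2$. At the iterate $x_k\in\operatorname{dom}\phi$, the model is $m_k:=f_k+\phi$, and its optimal decrease at radius $r$ is

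$$\operatorname{opt}_k(r):=m_k(x_k)-\inf\{m_k(y)\mid\|y-x_k\|\le r\}.$$

When $k$ is fixed, we write $m$, $\operatorname{opt}$ and $\Delta$ without the index. The linearized model at $u$ is

$$\ell_u(y):=f_k(u)+\langle\nabla f_k(u),y-u\rangle+\phi(y).$$

Each result names the assumptions that it uses from the following list.

**P1** *The function $\phi:X\to(-\infty,+\infty]$ is convex, proper and lower semicontinuous.*

**P2** *The function $f$ is convex and has an $L_2$-Lipschitz Hessian, with $L_2>0$. There is $R>0$ such that every $x$ with $F(x)\le F(x_1)$ lies within distance $R$ of a minimizer of $F$.*

**M1** *The function $f_k:X\to\mathbb R$ has an $L$-Lipschitz gradient, with $L>0$.*

**M2** *The function $f_k+\frac\sigma2\|\cdot\|^2$ is convex, with $\sigma\ge0$.*

Convex models correspond to $\sigma=0$. Our first lemma bounds the progress of one step without reference to its step size.

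**Lemma 1** *Let P1 and M1 hold. For $u\in\operatorname{dom}\phi$, $t>0$ and $a\in(0,1]$, set*

$$p:=\operatorname{Prox}_{t\phi}(u-t\nabla f_k(u)),\qquad d:=a(u-p),\qquad Q:=\ell_u(u-d)-m(u).$$

*Then $-Q\ge\|d\|^2/(at)$. If $e>0$ and $\ell_u(y)\le m(u)-e$, then at least one of the following holds:*

1. *$-Q\ge ae$;*
2. *$\langle d,u-y\rangle>0$, and $s:=\|d\|^2/\langle d,u-y\rangle$ satisfies $0<s<1$ and $-Q\ge se$.*

*Proof* The vector $G:=(u-p)/t$ belongs to $\partial\ell_u(p)$, so $P:=m(u)-\ell_u(p)\ge t\|G\|^2$. Convexity of $\ell_u$ gives $-Q\ge aP$. Since $d=atG$, the first claim follows.

With $b:=\langle G,p-y\rangle$, the subgradient inequality gives $e\le m(u)-\ell_u(y)\le P+b$. If $b\le0$, then the first alternative holds. Otherwise,

$$\frac Pe\ge\frac P{P+b}\ge\frac{t\|G\|^2}{t\|G\|^2+b}=\frac{t\|G\|^2}{\langle G,u-y\rangle}=\frac sa,$$

and $0<s/a<1$. This is the second alternative. □

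We will encode a step by a complex number that records a ratio of distances and an angle. This device is borrowed from scaled relative graphs [11]. Define

$$q(z):=\frac{|1-z|^2}{\operatorname{Re}(1-z)}\quad\text{for }\operatorname{Re}z<1,\qquad q(1):=0.$$

For $s\in[0,1]$, the set $\mathbb D_s:=\{z\mid q(z)\le s\}$ is the closed disk with diameter $[1-s,1]$. Its center is positive, which gives the following property.

**(R)** *Decreasing the argument of a nonzero $z\in\mathbb D_s$ within $[0,\pi]$, at fixed modulus, moves $z$ into the interior of $\mathbb D_s$.*

For $\kappa>0$, let $q_n(\kappa)$ be the least $s\in[0,1]$ for which some $z\in\mathbb D_s$ satisfies $|1-z^n|\ge\kappa$. If there is no such $s$, set $q_n(\kappa):=1$. In particular, $q_1(\kappa)=\min\{1,\kappa\}$. For $\mu\in(0,1)$, define

$$c(\mu,\kappa):=1-\sup_{n\ge1}\,\bigl(1-\mu q_n(\kappa)\bigr)^n.\tag{2}$$

The next lemma explains why powers of a single number suffice.

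**Lemma 2** *Suppose that the problem*

$$W:=\sup\Bigl\{\prod_{j=1}^n(1-\mu q(z_j))\;\Big|\;z_j\in\mathbb D_1,\ |1-z_1\cdots z_n|\ge\kappa\Bigr\}\tag{3}$$

*is feasible. Then $W\le1-c(\mu,\kappa)$. If $W>1-\mu$, then there are $N\in\{1,\dots,n\}$ and $z$ with $0<q(z)<1$ such that*

$$W=(1-\mu q(z))^N,\qquad|1-z^N|\ge\kappa,\qquad0\le N\arg z\le\pi,$$

*and, if $N\ge2$,*

$$1-\mu q(z^2)<(1-\mu q(z))^2.\tag{4}$$

*Proof* Since $1-c(\mu,\kappa)\ge1-\mu$, we may assume that $W>1-\mu$. The objective is upper semicontinuous and the feasible set is compact. Choose a maximizer with the fewest entries different from $1$, and call these entries $z_1,\dots,z_N$. Each has $0<q(z_j)<1$, and hence $0<|z_j|<1$. We show that any two of them, say $z_1$ and $z_2$, coincide.

Set $\zeta_i:=1/(1-z_i)$ and $\zeta:=1/(1-z_1z_2)$. Their real parts are $a_i:=1/q(z_i)>1$ and $a:=1/q(z_1z_2)>0$. The pair contributes the factor $V:=(1-\mu/a_1)(1-\mu/a_2)\ge W$. We claim that

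$$1-\mu/a<V.\tag{5}$$

Otherwise $1-\mu/a>1-\mu$, so $z_1z_2\in\mathbb D_1$. Replacing the pair by $(z_1z_2,1)$ would then give a maximizer with fewer entries different from $1$.

By (5), $a<a_i$. Thus $\xi_i:=\zeta_i-\zeta$ has real part $b_i:=a_i-a>0$. Direct calculation gives

$$\xi_1\xi_2=\zeta^2-\zeta=\xi^2,\qquad\text{where}\quad w^2=z_1z_2,\quad\xi:=\frac w{1-w^2}=\frac1{1-w}-\zeta.$$

Choose the sign of $w$ so that $b:=\operatorname{Re}\xi\ge0$. With $g:=\sqrt{b_1b_2}$, we have

$$g^2=\tfrac12\operatorname{Re}(\xi_1\xi_2+\xi_1\bar\xi_2)\le\tfrac12\bigl(\operatorname{Re}(\xi^2)+|\xi|^2\bigr)=b^2,$$

with equality only if $\xi_1/\xi_2$ is a positive real number. Setting $h:=b_1+b_2-2g\ge0$, we can write

$$V=\frac{(a+g-\mu)^2+(a-\mu)h}{(a+g)^2+ah}.$$

Hence $V$ is a weighted mean of $(1-\mu/(a+g))^2$ and $1-\mu/a$, with weights $(a+g)^2$ and $ah$. Since $a+b\ge a+g\ge\min\{a_1,a_2\}>1$, we have $w\in\mathbb D_1$, and (5) yields

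$$V\le\Bigl(1-\frac\mu{a+g}\Bigr)^2\le\Bigl(1-\frac\mu{a+b}\Bigr)^2=(1-\mu q(w))^2.$$

Replacing the pair by $(w,w)$ preserves feasibility, so both inequalities are equalities. The first forces $b_1=b_2$, and the second forces $\xi_1/\xi_2>0$. Therefore $\xi_1=\xi_2$ and $z_1=z_2$.

All $N$ entries thus equal some $z$, and $q(z)\ge q_N(\kappa)$. This proves the bound on $W$, and (5) becomes (4). After conjugation, $\arg z\ge0$. If $N\arg z>\pi$, then lowering the argument to $\pi/N$ preserves feasibility and, by (R), increases the objective. This is impossible. □

Our last lemma evaluates (2) at $\kappa=1$ for most values of $\mu$.

**Lemma 3** *We have $c(\mu,1)=\mu$ for $\mu\le0.9$ and $c(\mu,1)<\mu$ for $\mu>15/16$. Moreover, $c(\mu,1)<24/25$ for all $\mu\in(0,1)$.*

*Proof* On the boundary of $\mathbb D_s$, we can write $\operatorname{Re}(1-z)=s\tau$ and $|1-z|^2=s^2\tau$ with $\tau\in[0,1]$. Then

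$$|1-z^2|^2=s^2\tau\bigl(4-s(4-s)\tau\bigr)\le\frac{4s}{4-s},$$

with equality at $s=4/5$ and $\tau=25/32$. By the maximum principle, $q_2(1)=4/5$. The number $(1-4\mu/5)^2$ always exceeds $1/25$, and it exceeds $1-\mu$ exactly when $\mu>15/16$. It remains to bound the terms with $n\ge3$ in (2) by $1-\mu$ when $\mu\le0.9$.

Let $s:=1-e^{-11/(4n)}$. The map $w\mapsto\sqrt{1-s}\,\frac{1+w}{1-w}$ sends $\{|w|\le w_0\}$ onto $\mathbb D_s$, where $\frac{1+w_0}{1-w_0}=(1-s)^{-1/2}$. The Taylor coefficients of $\log\frac{1+w}{1-w}$ are nonnegative, so

$$\bigl|\log z-\tfrac12\ln(1-s)\bigr|\le-\tfrac12\ln(1-s)\qquad\forall\,z\in\mathbb D_s.$$

Writing $n\log z=-r+\mathrm i\psi$, we obtain $\psi^2\le r(11/4-r)$. This gives the following bounds.

| Range of $r$ | $\lvert\psi\rvert\le$ | $2\cos\psi\ge$ | $e^{-r}\le$ |
|---|---|---|---|
| $[0,\,0.45]$ | 1.018 | 1.04 | 1 |
| $[0.45,\,0.75]$ | 1.225 | 0.67 | 0.64 |
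| $[0.75,\,1]$ | 1.323 | 0.49 | 0.48 |
| $[1,\,2.75]$ | 1.375 | 0.38 | 0.37 |

In each case, $|1-z^n|^2=1-e^{-r}(2\cos\psi-e^{-r})<1$. Hence $q_n(1)\ge s$. For $n\ge3$, the power mean inequality and $e^{-11/12}<0.4$ give

$$(1-\mu q_n(1))^n\le\bigl(1-\mu+\mu e^{-11/(4n)}\bigr)^n\le\bigl(1-\mu+\mu e^{-11/12}\bigr)^3\le(1-0.6\mu)^3.$$

The last expression is convex in $\mu$. It is at most $1-\mu$ at $\mu=0$ and at $\mu=0.9$, and therefore on $[0,0.9]$. □

## 3 Trust-Region Algorithm

For a trial iterate $x_k^+$, the predicted and actual reductions are

$$\operatorname{pred}_k:=m_k(x_k)-m_k(x_k^+),\qquad\operatorname{ared}_k:=F(x_k)-F(x_k^+).$$

The method of [1] works with an approximation $\operatorname{cred}_k$ of $\operatorname{ared}_k$. Algorithm 1 recalls the parts of the method that we need.

**Algorithm 1** Trust-region iteration

*Require:* $x_1\in\operatorname{dom}\phi$, $\Delta_1>0$, $0<\eta_1<\eta_2<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$. For $k=1,2,\dots$:

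1. Choose $f_k$ and compute $x_k^+$ with $\|x_k^+-x_k\|\le\kappa\Delta_k$.
2. Set $\rho_k:=\operatorname{cred}_k/\operatorname{pred}_k$.
3. If $\rho_k<\eta_1$, set $x_{k+1}:=x_k$ and choose $\Delta_{k+1}/\Delta_k\in[\gamma_1,\gamma_2]$.
4. Otherwise, set $x_{k+1}:=x_k^+$. Choose $\Delta_{k+1}/\Delta_k$ in $[\gamma_2,1]$ if $\rho_k<\eta_2$, and in $[1,\gamma_3]$ if $\rho_k\ge\eta_2$.

Our complexity bound uses two further assumptions.

**A1** *There is $\eta\in[0,\min\{\eta_1,1-\eta_2\})$ such that $|\operatorname{ared}_k-\operatorname{cred}_k|\le\eta\operatorname{pred}_k$ for all $k$.*

**A2** *There is $\nu\in(0,1)$ such that $\operatorname{pred}_k\ge\nu\operatorname{opt}_k(\Delta_k)$ for all $k$.*

The inexactness condition of [2] implies the bound in A1 after finitely many iterations [1, Lem. 6]. Our concern is the constant in A2.

## 4 Trial Step Computation

Fix $k$. We consider solvers that generate points $u_0=x_k,u_1,\dots,u_n=x_k^+$ with the following properties.

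**S1** *There is $\mu\in(0,1)$ such that, for $j=0,\dots,n-1$,*

$$m(u_{j+1})\le m(u_j)+\mu Q_j,\qquad Q_j:=\langle\nabla f_k(u_j),u_{j+1}-u_j\rangle+\phi(u_{j+1})-\phi(u_j).$$

**S2** *The last point satisfies $\|u_n-u_0\|\ge\kappa\Delta$.*

**S3** *There are $\alpha\in(0,1]$, damping factors $\alpha_j\in[\alpha,1]$ and step sizes $t_j>0$ such that*

$$u_{j+1}=u_j+\alpha_j(p_j-u_j),\qquad p_j:=\operatorname{Prox}_{t_j\phi}(u_j-t_j\nabla f_k(u_j)).$$

Assumption S1 is the decrease test of [2], and S2 with equality is its boundary stop. Unlike [2], we do not bound $n$.

By M1 and Lemma 1, S1 holds whenever $t_j\le2(1-\mu)/L$, but much longer steps may also pass. The map $(t,x)\mapsto\operatorname{Prox}_{t\phi}(x)$ is continuous and tends to $u\in\operatorname{dom}\phi$ as $(t,x)\to(0,u)$. An overshooting step can therefore be brought to the boundary by reducing either $t_j$ or $\alpha_j$. We will see that this choice matters.

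Algorithm 2 is a second solver, which uses momentum. We state it after translating $x_k$ to the origin.

**Algorithm 2** Truncated anchored acceleration

*Require:* $\Delta>0$, the modulus $L$ in M1, and $\nu\in[1/2,1)$. Set $\delta:=\sqrt{2(1-\nu)}$ and $j:=1$.

1. Set $\lambda_1:=L/\delta^2$ and $u_1=v_1:=\operatorname{Prox}_{\phi/\lambda_1}(-\nabla f_k(0)/\lambda_1)$. If $\|u_1\|>\Delta$, increase $\lambda_1$ so that $\|u_1\|=\Delta$.
2. Return $x_k^+:=u_j$ if $\|u_j\|=\Delta$ or $\nu\lambda_j\Delta^2\le\delta^2(m(0)-m(u_j))$.
3. Let $\theta\in(0,1)$ solve $L\theta^2=(1-\theta)\lambda_j$, and compute
$$\begin{aligned}w&:=(1-\theta)u_j+\theta v_j,\qquad\lambda_{j+1}:=(1-\delta\theta)\lambda_j,\\v_{j+1}&:=\operatorname{Prox}_{(\theta/\lambda_{j+1})\phi}\Bigl(\frac{(1-\theta)\lambda_jv_j-\theta\nabla f_k(w)}{\lambda_{j+1}}\Bigr),\\u_{j+1}&:=(1-\theta)u_j+\theta v_{j+1}.\end{aligned}$$
4. If $\|u_{j+1}\|>\Delta$, decrease $\theta$ in these four formulas so that $\|u_{j+1}\|=\Delta$. In either case, increment $j$ and go to step 2.

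The adjustments in steps 1 and 4 exist by the continuity noted above. They amount to one scalar equation, which arises only in the last iteration. Apart from this equation, each iteration uses one model gradient, one model value and one evaluation of the proximity operator of $\phi$. The iterates before the last do not depend on $\Delta$.

For $\nu=1/2$, the recursion is the accelerated scheme of Auslender and Teboulle [12]; see also [13]. For $\nu>1/2$, it adds a vanishing pull toward $x_k$, in the spirit of inertial methods with Tikhonov regularization [14].

## 5 Model Decrease Analysis

We begin with the exact guarantee provided by S1–S3.

**Theorem 1** *Let P1, M1–M2 and S1–S3 hold, and set $C:=\min\{\alpha\mu,c(\mu,\kappa)\}$. Then*

$$\operatorname{pred}_k\ge C\Bigl(\operatorname{opt}(\Delta)-\frac\sigma2\Delta^2\Bigr).\tag{6}$$

*For every $\mu\in(0,1)$, $\kappa>0$ and $\alpha\in(0,1]$, no larger constant is valid, even if $X=\mathbb R^2$, $\sigma=0$ and S2 holds with equality.*

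*Proof* We first prove (6). Fix $y\in\operatorname{dom}\phi$ with $\|y-u_0\|\le\Delta$, and set

$$e_j:=m(u_j)-m(y)-\tfrac\sigma2\Delta^2,\qquad d_j:=u_j-u_{j+1}.$$

By S1 and Lemma 1, $e_j$ is nonincreasing. It suffices to show that $e_0-e_n\ge Ce_0$. This is immediate if $e_n\le0$, so we assume that all $e_j$ are positive.

As long as $\|u_j-y\|\le\Delta$, M2 gives $\ell_{u_j}(y)\le m(u_j)-e_j$, and Lemma 1 applies. If its first alternative holds, then $e_n\le(1-\alpha\mu)e_j\le(1-\alpha\mu)e_0$ and we are done. Otherwise, there is $s_j\in(0,1)$ with

$$\|d_j\|^2=s_j\langle d_j,u_j-y\rangle>0,\qquad e_{j+1}\le(1-\mu s_j)e_j.\tag{7}$$

The first relation gives $\langle d_j,u_{j+1}-y\rangle>0$, and so $0<\|u_{j+1}-y\|<\|u_j-y\|$. By induction, we may assume that (7) holds for every $j$.

Let $\psi_j\in[0,\pi]$ be the angle between $u_j-y$ and $u_{j+1}-y$, and define

$$z_j:=\frac{\|u_{j+1}-y\|}{\|u_j-y\|}\,e^{\mathrm i\psi_j}.$$

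By (7), $q(z_j)=s_j$. The angle $\Psi$ between $u_0-y$ and $u_n-y$ is at most $\sum_j\psi_j$. Decrease the arguments of the $z_j$ until their sum equals $\Psi$. By (R), we still have $q(z_j)\le s_j$. The law of cosines and S2 now give

$$|1-z_0\cdots z_{n-1}|=\frac{\|u_n-u_0\|}{\|u_0-y\|}\ge\kappa.$$

Lemma 2 and (7) yield $e_n\le(1-c(\mu,\kappa))e_0$, which proves (6).

To prove sharpness, we construct two families of examples with $\Delta=1$. Equality in S2 is then obtained by enlarging $\Delta$, which cannot decrease $\operatorname{opt}(\Delta)$.

For the first family, let $u_0=0$, let $\phi$ be the indicator function of $\{y\in\mathbb R^2\mid y_1\le1\}$, and let

$$f_k(y)=-y_1-\epsilon y_2+My_2^2,\qquad0<\epsilon<1.\tag{8}$$

If $\kappa\le\alpha$, take $t_0=\kappa$ and $\alpha_0=1$, so that $u_1=(\kappa,\kappa\epsilon)$. Otherwise, take $t_0=\kappa/(\alpha\epsilon)$ and $\alpha_0=\alpha$, so that $u_1=(\alpha,\kappa)$. In both cases S2 holds, and $u_1=(\beta,\omega)$ with $\beta=\min\{\alpha,\kappa\}$ and $0<\omega\le\kappa$.

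Choose $M=(1-\mu)\beta/\omega^2$. Then $Q_0=-\beta-\epsilon\omega$ and $\operatorname{pred}_k=\mu\beta+\epsilon\omega$, so S1 holds. The point $(1,0)$ shows that $\operatorname{opt}(1)\ge1$. Letting $\epsilon\to0$, we see that no valid constant exceeds $\min\{\alpha\mu,\mu q_1(\kappa)\}$.

It remains to show that no valid constant exceeds $1-(1-\mu q_n(\kappa))^n$ when this number is less than $\mu q_1(\kappa)$. In that case $q_n(\kappa)<1$, so (3) is feasible, and

$$W\ge(1-\mu q_n(\kappa))^n>1-\mu q_1(\kappa)\ge1-\mu.$$

Take $z$ and $N$ from Lemma 2. The strict inequality forces $N\ge2$. Identify $\mathbb R^2$ with $\mathbb C$, and write $s:=q(z)$, $\varrho:=1-\mu s$ and $\psi:=\arg z$. For $j=0,\dots,N$, define

$$u_j:=z^j,\qquad t_j:=\varrho^{-j}|z|^{2j}\operatorname{Re}(1-z),\qquad G_j:=z^j(1-z)/t_j.$$

Then $u_{j+1}=u_j-t_jG_j$ for $j<N$. Moreover, $t_j|G_j|^2=s\varrho^j$ and

$$\langle G_i,u_j\rangle=\varrho^iw_{j-i},\qquad w_l:=\frac{\operatorname{Re}((1-\bar z)z^l)}{\operatorname{Re}(1-z)}.$$

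Note that $w_0=1$. We claim that

$$w_l<\varrho^l\qquad\text{for }0<|l|\le N.\tag{9}$$

First, $w_1=1-s<\varrho$. If (9) failed for $l=-1$, then $\langle G_1,u_0\rangle\ge1$, and the Cauchy–Schwarz inequality would give

$$q(z^2)=\frac{|t_0G_0+t_1G_1|^2}{\langle t_0G_0+t_1G_1,u_0\rangle}\le\frac{|t_0G_0+t_1G_1|^2}{t_0+t_1}\le t_0|G_0|^2+t_1|G_1|^2=s(1+\varrho).$$

This implies $1-\mu q(z^2)\ge\varrho^2$, contradicting (4).

Now set $h_l:=(\varrho^l-w_l)/|z|^l$ and $\chi:=\varrho/|z|$. We have $h_0=0$ and $h_{\pm1}>0$. Since $w_l/|z|^l$ is a sinusoid in $l$ with frequency $\psi$,

$$H_l:=h_{l+1}-2h_l\cos\psi+h_{l-1}=\chi^l(\chi+\chi^{-1}-2\cos\psi)\ge0,$$

with strict inequality if $\psi>0$. Let $S_l:=\sin(l\psi)/\sin\psi$, interpreted as $l$ when $\psi=0$. Solving the recurrence gives

$$h_{\pm l}=h_{\pm1}S_l+\sum_{i=1}^{l-1}H_{\pm i}S_{l-i},\qquad l=1,\dots,N.$$

Because $N\psi\le\pi$, every term is nonnegative. The first term is positive unless $l=N$ and $N\psi=\pi$, in which case the sum is positive. This proves (9).

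We interpolate these data by a maximum of affine functions, as is customary in worst-case analysis [15]. By (9), $g(y):=\max_{0\le j\le N}\langle G_j,y\rangle$ agrees with $\langle G_j,\cdot\rangle$ near $u_j$. Let $\phi=0$, and let $f_k$ be the convolution of $g$ with a radial mollifier of small radius $\epsilon$. Then $f_k$ is convex, satisfies M1, and has $f_k(u_j)=\varrho^j$ and $\nabla f_k(u_j)=G_j$.

The points $u_0,\dots,u_N$ therefore satisfy S3 with $\alpha_j=1$, S1 with equality, and S2. Their decrease is $1-\varrho^N=1-W$, whereas $\operatorname{opt}(1)\ge1-f_k(0)\to1$ as $\epsilon\to0$. Hence no valid constant exceeds $1-W$, as required. □

For the Armijo parameters used in practice, the constant takes a simple form.

**Corollary 1** *If $\mu\le0.9$ or $\kappa\ge2$, then the optimal constant in Theorem 1 is $C=\mu\min\{\alpha,\kappa\}$. If $\kappa=1$, then $C<24/25$ for all $\mu$, and $C<\mu$ for $\mu>15/16$.*

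*Proof* The claims for $\kappa=1$ follow from Lemma 3. If $\kappa\ge2$, then $q_n(\kappa)=1$ for all $n$, because $|1-z^n|<2$ on $\mathbb D_1$. Thus $c(\mu,\kappa)=\mu$.

Now let $\mu\le0.9$. The term $n=1$ in (2) gives $c(\mu,\kappa)\le\mu\min\{1,\kappa\}$. For $\kappa\ge1$, equality follows from Lemma 3 because $q_n(\kappa)\ge q_n(1)$. For $\kappa<1$, consider undamped steps on a convex model. Theorem 1 with radius $\kappa\Delta$ and ratio one, together with convexity of $m$, gives

$$\operatorname{pred}_k\ge\mu\operatorname{opt}(\kappa\Delta)\ge\mu\kappa\operatorname{opt}(\Delta).$$

The sharpness statement of Theorem 1 then implies $c(\mu,\kappa)\ge\mu\kappa$. □

In particular, undamped steps with $\mu=1/2$ and $\kappa=1$ attain Yuan's constant $1/2$ on every convex model, quadratic or not.

The dependence on $\alpha$ is caused by $\phi$, since for $\phi=0$ the damping can be absorbed into $t_j$. To see its effect, take (8) with $M=0$, $\kappa=1$, $\alpha<1$ and $\Delta=\|u_1\|$. The point $u_1=(\alpha,1)$ is where the segment from $u_0$ to $p_0$ leaves the trust region, and it passes S1 for every $\mu$. Yet it attains at most the fraction $\alpha+\epsilon$. Truncation along the search direction can thus be arbitrarily poor, even for a linear model with one bound constraint.

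Including the trust region in the proximity operator, cf. [1, Alg. 5], removes this defect.

**Corollary 2** *Let P1, M1, M2 with $\sigma=0$, and S1 hold. Suppose that the steps have the form in S3 with arbitrary $\alpha_j\in(0,1]$, but with the indicator function of $\{y\mid\|y-u_0\|\le\Delta\}$ added to $\phi$. If $\|u_n-u_0\|=\Delta$, then $\operatorname{pred}_k\ge(1-2^{-\mu})\operatorname{opt}(\Delta)$.*

*Proof* Take $y$, $d_j$ and $e_j>0$ as in the proof of (6), and set $r_j:=\|u_j-u_0\|$. Both $p_j$ and $y$ lie within distance $\Delta+r_j$ of $u_j$. Either alternative of Lemma 1 therefore gives

$$-\frac{Q_j}{e_j}\ge\frac{\|d_j\|}{\Delta+r_j}\ge\ln\frac{\Delta+r_{j+1}}{\Delta+r_j}.$$

By S1, $e_{j+1}\le e_j\exp(\mu Q_j/e_j)$. Multiplying these bounds gives $e_n\le2^{-\mu}e_0$. □

By Corollary 1, no Armijo parameter guarantees the fraction $24/25$ when $\kappa=1$. Algorithm 2 has no such ceiling.

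**Theorem 2** *Let P1, M1 and M2 with $\sigma=0$ hold, and suppose that $\operatorname{opt}(\Delta)>0$. For every $\nu\in[1/2,1)$, Algorithm 2 returns a point $u_n$ with $\|u_n\|\le\Delta$ and $\operatorname{pred}_k\ge\nu\operatorname{opt}(\Delta)$. Moreover,*

$$n\le\max\Bigl\{1,\;2\Gamma+\frac2\delta\ln\Gamma\Bigr\},\qquad\Gamma:=\frac1{2(1-\nu)}\sqrt{\frac{L\Delta^2}{\operatorname{opt}(\Delta)}}.$$

*Proof* We show by induction that, for all $y\in X$,

$$m(u_j)+\frac{\lambda_j}2\bigl[(1-\delta^2)\|u_j\|^2+\|y-v_j\|^2\bigr]\le m(y)+\frac{\lambda_j}2\|y\|^2.\tag{10}$$

The point $u_1=v_1$ minimizes the $\lambda_1$-strongly convex function $\ell_0+\frac{\lambda_1}2\|\cdot\|^2$. Since $\ell_0\le m\le\ell_0+\frac L2\|\cdot\|^2$ and $L\le\delta^2\lambda_1$, (10) holds for $j=1$.

For the induction step, note that $v_{j+1}$ minimizes the $\lambda_{j+1}$-strongly convex function

$$\Phi(y):=\theta\ell_w(y)+\frac{(1-\theta)\lambda_j}2\|y-v_j\|^2+\frac{\theta(1-\delta)\lambda_j}2\|y\|^2.$$

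Multiply (10) by $1-\theta$, add $\theta\ell_w(y)\le\theta m(y)$, and add the last term of $\Phi(y)$ to both sides. Strong convexity of $\Phi$ then gives

$$(1-\theta)\Bigl[m(u_j)+\frac{\lambda_j}2(1-\delta^2)\|u_j\|^2\Bigr]+\Phi(v_{j+1})+\frac{\lambda_{j+1}}2\|y-v_{j+1}\|^2\le m(y)+\frac{\lambda_{j+1}}2\|y\|^2.\tag{11}$$

We have $u_{j+1}-w=\theta(v_{j+1}-v_j)$ and $L\theta^2\le(1-\theta)\lambda_j$, also when $\theta$ has been decreased. Thus M1 and convexity give

$$m(u_{j+1})\le(1-\theta)m(u_j)+\theta\ell_w(v_{j+1})+\frac{(1-\theta)\lambda_j}2\|v_{j+1}-v_j\|^2.\tag{12}$$

By the Cauchy–Schwarz inequality,

$$(1-\theta)(1+\delta)\|u_j\|^2+\theta\|v_{j+1}\|^2\ge\frac{1+\delta}{1+\delta\theta}\|u_{j+1}\|^2\ge(1+\delta)(1-\delta\theta)\|u_{j+1}\|^2.$$

Multiplying this by $(1-\delta)\lambda_j/2$ and inserting it with (12) into (11) proves (10) for $j+1$.

Write $P_j:=m(0)-m(u_j)$. Suppose first that the algorithm stops with $\|u_n\|=\Delta$. Then $\|v_n\|\ge\Delta$, because either $u_n=v_n$ or $u_n$ is a convex combination of $v_n$ and an interior point of the ball. Set

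$$E:=\tfrac{\lambda_n}2\bigl[(2\nu-1)\Delta^2+\|v_n\|^2\bigr].$$

Since $1-\delta^2=2\nu-1$, (10) reads $m(u_n)+E-\lambda_n\langle v_n,y\rangle\le m(y)$. Taking $y=0$, and then all $y$ with $\|y\|\le\Delta$, we obtain

$$P_n\ge E,\qquad\operatorname{opt}(\Delta)\le P_n-E+\lambda_n\|v_n\|\Delta.$$

In addition,

$$E-\nu\lambda_n\|v_n\|\Delta=\tfrac{\lambda_n}2\bigl(\|v_n\|-\Delta\bigr)\bigl(\|v_n\|-(2\nu-1)\Delta\bigr)\ge0.$$

Hence $\nu\operatorname{opt}(\Delta)\le\nu(P_n-E)+E\le P_n$.

For every $j$, (10) also gives

$$\operatorname{opt}(\Delta)\le P_j+\lambda_j\Delta^2/2.\tag{13}$$

If the second stopping test holds, then (13) yields $\nu\operatorname{opt}(\Delta)\le\nu P_n+(1-\nu)P_n=P_n$.

It remains to count iterations. If $\lambda_j\Delta^2\le\delta^2\operatorname{opt}(\Delta)$, then (13) gives $P_j\ge\nu\operatorname{opt}(\Delta)$, and the second test holds. Thus, if the algorithm does not stop at $u_j$, then $a_j:=\sqrt{L/\lambda_j}<\delta\Gamma$.

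In that case, no parameter has yet been adjusted. Hence $a_1=\delta$ and, for each $i<j$, the corresponding $\theta$ satisfies $a_i\theta=\sqrt{1-\theta}\ge1-\theta$. Moreover, $a_{i+1}/a_i=(1-\delta\theta)^{-1/2}\ge e^{\delta\theta/2}$. Consequently,

$$(a_{i+1}+\ln a_{i+1})-(a_i+\ln a_i)\ge\tfrac{\delta\theta}2(a_i+1)\ge\tfrac\delta2.$$

Summation gives $(j+1)\delta/2\le a_j+\ln(a_j/\delta)<\delta\Gamma+\ln\Gamma$. The algorithm therefore stops, and for $n\ge2$ the bound follows with $j=n-1$. □

We close with the effect on the outer iteration. The argument adapts those of [6] and [16] to (1) with inexact objective values.

**Corollary 3** *Let P1–P2 and A1–A2 hold, and let $f_k$ be the second-order Taylor polynomial of $f$ at $x_k$. Then Algorithm 1 reaches $F(x_k)-\min F<\epsilon$ within $O(\epsilon^{-1/2})$ iterations, with a constant that involves no bound on $\|\nabla^2f\|$. Assumption A2 holds if $\kappa\ge1$ and the trial iterates come from Algorithm 2 with a positive $L\ge\|\nabla^2f(x_k)\|$.*

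*Proof* The last claim is Theorem 2. By A1, $E_k:=F(x_k)-\min F$ is nonincreasing. We consider only indices with $E_k>0$. Let $\bar\kappa:=\max\{1,\kappa\}$, and choose $b>0$ with

$$b^2\le\frac{3\nu(1-\eta_2-\eta)}{\bar\kappa^3L_2R},\qquad b\sqrt{E_1}\le\min\{R,\Delta_1\}.$$

Let $0<r\le b\sqrt{E_k}$, and move from $x_k$ the fraction $r/R$ of the way to a nearest minimizer of $F$. Convexity and Taylor's theorem give

$$\operatorname{opt}_k(r)\ge\frac{rE_k}R-\frac{L_2r^3}6\ge\frac{rE_k}{2R}.$$

If $\Delta_k\le b\sqrt{E_k}$, it follows from A2 that

$$|\operatorname{ared}_k-\operatorname{pred}_k|\le L_2\bar\kappa^3\Delta_k^3/6\le(1-\eta_2-\eta)\operatorname{pred}_k.$$

Then $\rho_k\ge\eta_2$ by A1, and the radius does not decrease. By induction, $\Delta_k\ge\gamma_1b\sqrt{E_k}$ for all $k$.

Every accepted step therefore satisfies $E_k-E_{k+1}\ge2b'E_k^{3/2}$, where $b':=(\eta_1-\eta)\nu\gamma_1b/(4R)$. It thus increases $E_k^{-1/2}$ by at least $b'$. If $E_k\ge\epsilon$, then the number $S$ of accepted steps before iteration $k$ is at most $\epsilon^{-1/2}/b'$. Finally,

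$$\gamma_1b\sqrt\epsilon\le\Delta_k\le\Delta_1\gamma_3^S\gamma_2^{k-1-S},$$

and taking logarithms gives $k=O(\epsilon^{-1/2})$. □

**Declarations.** This work uses no data.
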